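# A Sharp Threshold at Degree One for Denoising with Star Body Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gauges of star bodies were proposed by Leong, O'Reilly and Soh as a model for learned regularizers. The family contains all norms, many nonconvex penalties, and bias-free networks with homogeneous activations. We determine how well its best member can denoise in the worst case. The signals we consider form a finite set whose points are at least $\Delta$ noise radii apart and at most $R$ noise radii from the origin, so that nearest-neighbor decoding is essentially exact. We construct distributions on such sets for which no star body, regularization weight or exponent $q\ge1$ removes more than one percent of the noise, with $R$ independent of the dimension. For $q=1$ and $\Delta$ at least polylogarithmic in $R$, the fraction of the noise that can always be removed in high dimensions is of exact order $\log\Delta/\log R$. The fraction of the Wasserstein distance that a star body critic can always detect is of exact order $\sqrt{\log\Delta/\log R}$. For every $q<1$ the obstruction disappears, and the worst-case error is of exact order $\Delta^{-2(1-q)}$.

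## 1 Introduction

A standard way to estimate a signal $x_0\in\mathbb R^d$ from $y=x_0+Z$ is to minimize the sum of a data-fit term and a regularizer. When the regularizer is learned, the quality of the estimate depends both on the training loss and on the family of functions being searched.

Leong, O'Reilly and Soh [1] study critic-based losses, such as the adversarial loss of [2], over the gauges $\|x\|_K=\inf\{t>0:x\in tK\}$ of star bodies $K$. The resulting denoisers are

$$\hat x_{K,q}(y)\in\operatorname*{argmin}_{x\in\mathbb R^d}\ \tfrac12|x-y|^2+\|x\|_K^q .\tag{1}$$

A regularization weight can be absorbed by dilating $K$. The experiments in [1] use $q=1$, and the results on weak convexity use $q=2$. The authors give experimental evidence that positive homogeneity does not hurt performance [1, Remark 8], and leave the analysis of reconstruction error to future work.

There is good reason to expect homogeneity to be harmless. A gauge is an arbitrary positive continuous function on the sphere, so only one of the $d$ dimensions is constrained. Is there always a star body that denoises well, at least when denoising is easy? Can a star body critic always separate clean from noisy data about as well as a general Lipschitz critic? We show that both answers are negative for the regularizers of [1], and we find the size of the loss.

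### 1.1 Our contributions

We measure lengths in units of the noise radius, so that $Z\sim\mathcal N(0,I_d/d)$ and returning $y$ has mean squared error $1$. Consider distributions on $\Delta$-separated subsets of the ball of radius $R$.

1. We construct such distributions on which every denoiser (1) with $q\ge1$ has error arbitrarily close to $1$. The radius $R$ does not depend on $d$. The bound covers every star body, so no training loss or amount of data can overcome it.
2. We show that the Wasserstein bound on the adversarial loss [1, Theorem 1] can be loose by an arbitrarily large factor, even for Gaussian denoising at bounded signal-to-noise ratio.
3. For $q=1$, we construct star bodies that match both lower bounds up to absolute constants.
4. For $q<1$, we prove matching upper and lower bounds that tend to zero as $\Delta$ grows.

In high dimensions, and in the parameter ranges stated below, the worst-case error of the best star body is as follows.

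| Exponent | Worst-case error |
|---|---|
| $0<q<1$ | $\Theta_q(\Delta^{-2(1-q)})$ |
| $q=1$ | $1-\Theta(\log\Delta/\log R)$ |
| $q>1$ | tends to $1$ as $R\to\infty$, uniformly in $d$ and $q$ |

Section 2 contains the lower bounds for $q\ge1$, Section 3 shows that the rates are optimal, and Section 4 treats $q<1$. Section 5 discusses limitations. Full proofs are in the appendix.

### 1.2 Related work

Optimal star body regularizers were introduced in [3]. The theory was extended to critic-based losses in [1], to distributional uncertainty and convexity constraints in [4, 5], and to anisotropic dilations in [6]. These works identify the best regularizer for a given training criterion. Our question is what reconstruction error the family can attain at all.

Without structural constraints nothing is lost, because the posterior mean is the proximal map of some penalty [7]. Lower bounds for entire classes of penalties are known in regression for convex penalties [8, 9] and for coordinate-separable ones [10]. A star body gauge need have neither property. To our knowledge, no comparable bound was known for star bodies.

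The closest result in spirit is due to Liu [11]. For a compactly supported prior other than a point mass, no single regularizer reproduces the posterior mean at two noise levels. This is related because homogeneity ties together different signal-to-noise ratios. The explicit excess risk bound in [11] carries a small-ball factor that is exponential in $d$. Our bound concerns one noise level, is dimension-free, and approaches the largest possible value.

Several ingredients are borrowed. Repeatedly subdividing and tilting a segment is familiar from the diamond and Laakso constructions in metric geometry [12]. We also use Farey dissections [13], a discrete analogue of the Brownian bridge, McShane's extension formula [14], and a lattice construction of Rogers [15].

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $B^d$ for its unit ball, and $\mathcal S^d$ for the set of star bodies. Their gauges are exactly the continuous, positively homogeneous functions that are positive away from $0$. A set is *$\Delta$-separated* if distinct points are at distance at least $\Delta$. The *covering radius* of a lattice $\mathcal L\subset\mathbb R^d$ is $\max_y\operatorname{dist}(y,\mathcal L)$.

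For $X\sim\mu$ independent of $Z$ and a map $D:\mathbb R^d\to\mathbb R^d$, define the risk and the adversarial loss by

$$\operatorname{Risk}(D;\mu):=\mathbb E|D(X+Z)-X|^2,\qquad F(K;\mu):=\mathbb E\|X\|_K-\mathbb E\|X+Z\|_K .$$

The minimizer in (1) is unique for almost every $y$, so its risk is well defined. Noise $\mathcal N(0,\sigma^2I_d)$ reduces to our setting on dividing all lengths by $\sigma\sqrt d$. Throughout, $\Delta\ge2$, $R\ge3$, the letters $c,C$ denote positive absolute constants, and

$$\varepsilon(\Delta,R):=\frac{\log(\Delta\log R)}{\log R}.$$

## 2 Lower Bounds for Star Body Regularization

In this section $d\ge1$ is arbitrary, and $\mathcal L\subset\mathbb R^d$ is any lattice with covering radius at most $\Delta$.

### 2.1 Noise that no gauge can detect

Both lower bounds come from a perturbation that is close to independent Gaussian noise, yet leaves the mean of every gauge unchanged.

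**Theorem 1.** *For every integer $N\ge2$ there are random vectors $X,\xi,Z$, with $(X,\xi)$ taking finitely many values, such that:*

1. *$X\in\mathcal L$, $\ 1\le|X|\le\rho$ and $|X+\xi|\le\rho$, where $\rho=(\Delta N)^{CN}$;*
2. *$Z\sim\mathcal N(0,I_d/d)$ is independent of $X$, and $\mathbb E|\xi-Z|^2\le800/N$;*
3. *$\mathbb Ef(X+\xi)=\mathbb Ef(X)$ for every positively homogeneous $f:\mathbb R^d\to\mathbb R$.*

*Proof sketch.* Choose a random piece of a segment, with probability proportional to its length, and dilate it about the origin back to the original length. This preserves the expected increment of any homogeneous function along the segment. Now add noise to one endpoint, and repeat. A small drift makes the segment collapse to a point after $N$ rounds, so the changes caused by the noise sum to zero. Subdividing at Farey fractions keeps the construction on the lattice. ∎

### 2.2 The adversarial loss

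Let $\mu_n$ be the law of $X+Z$. Kantorovich duality gives $F(K;\mu)\ge-W_1(\mu,\mu_n)$ for every $1$-Lipschitz gauge. This is the first part of [1, Theorem 1], where it is printed without the minus sign. If $\mu$ is supported on a $\Delta$-separated set $S$, the critic $\operatorname{dist}(\cdot,S)$ shows that

$$1-\sqrt{2/d}\le W_1(\mu,\mu_n)\le1.\tag{2}$$

Gauges may detect almost none of this distance.

**Theorem 2.** *There is a distribution $\mu$ on $\mathcal L\cap RB^d$ such that $F(K;\mu)\ge-C\sqrt{\varepsilon(\Delta,R)}$ for every star body $K$ with a $1$-Lipschitz gauge.*

### 2.3 Denoising

Our main result requires no regularity of the star body.

**Theorem 3.**

*(a) There is a distribution $\mu$ on $\mathcal L\cap RB^d$ such that*

$$\inf_{K\in\mathcal S^d}\operatorname{Risk}(\hat x_{K,1};\mu)\ge1-C\,\varepsilon(\Delta,R).$$

*(b) For every $\delta\in(0,1)$ there are a radius $R$, depending only on $\Delta$ and $\delta$, and a distribution $\mu$ on $\mathcal L\cap RB^d$ such that*

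$$\inf_{q\ge1}\ \inf_{K\in\mathcal S^d}\operatorname{Risk}(\hat x_{K,q};\mu)\ge1-\delta .$$

*Proof sketch.* Spread the vector $X$ of Theorem 1 along its ray, giving $tX$ weight approximately $dt/t^2$ for $t\ge1$. If a gauge denoises this distribution, a smoothed version of the gauge must be larger on average at $X+\xi$ than at $X$. The smoothed version is still homogeneous, so Theorem 1 rules this out. For $q>1$, a small mass far from the origin forces the regularizer to be negligible near the origin. ∎

**Remark 1 (Neural networks).** The proofs use only continuity, nonnegativity and positive homogeneity. They therefore apply, at any width and depth, to the architectures of [1, Proposition 2] and to the star-shaped regularizers of [1, Remark 7].

### 2.4 Examples

**Example 1 (Separated signals).** In every dimension there is a $\Delta$-separated lattice with covering radius at most $3\Delta/2$ (Lemma 1). Theorems 2 and 3 thus hold for distributions on $\Delta$-separated sets $S$. For $\Delta>4$, the inhomogeneous regularizer $2\operatorname{dist}(\cdot,S)$ recovers the signal exactly whenever $|Z|\le2$, which has probability at least $1-e^{-d/2}$.

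**Example 2 (Integer-valued images).** Add noise of standard deviation $\sigma=0.01$ to each pixel of an image in $\mathbb Z^d$. After normalization the covering radius is $50$. Rounding recovers each pixel except with probability at most $e^{-1250}$. Nevertheless, there is an image distribution on which every denoiser (1) with $q\ge1$ has mean squared error at least $0.99\sigma^2$ per pixel. Its root-mean-square pixel value is bounded independently of $d$.

## 3 Optimality of the rates

The rates in Theorems 2 and 3(a) are attained.

**Theorem 4.** *Suppose that $\max\{C,(\log R)^{10}\}\le\Delta\le R$ and $d\ge R^2$. For every $\Delta$-separated $S\subseteq RB^d$ there are a star body $K$ with a $1$-Lipschitz gauge and a dilate $K'$ of $K$ such that, for every distribution $\mu$ on $S$,*

$$F(K;\mu)\le-c\sqrt{\frac{\log\Delta}{\log R}}\qquad\text{and}\qquad\operatorname{Risk}(\hat x_{K',1};\mu)\le1-c\,\frac{\log\Delta}{\log R}.$$

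In this range $\varepsilon(3\Delta/2,R)\le C\log\Delta/\log R$. By Example 1, both bounds are therefore optimal up to absolute constants.

*Proof sketch.* Group the signals by norm into $N\asymp\log R/\log\Delta$ scales. At each scale, restrict the current function to the subspaces spanned by nearby signals, and extend it with a Lipschitz constant that is larger by order $1/N$. By Pythagoras, the extension has slope of order at least $1/\sqrt N$ orthogonally to those subspaces. Almost all of the noise lies in those directions. ∎

## 4 Exponents below one

For $q<1$, the slope that a coarse scale imposes on a finer one decays as a power of the ratio of the scales. The scales can then be handled almost independently.

**Theorem 5.** *Let $0<q<1$ and $d\ge1$.*

*(a) For every $\Delta$-separated $S\subseteq RB^d$ there is a star body $K$ such that, for every distribution $\mu$ on $S$,*

$$\operatorname{Risk}(\hat x_{K,q};\mu)\le\frac{C}{q^2(1-q)^2}\,\Delta^{-2(1-q)}+\frac{C\log R}{d}.$$

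*(b) Every lattice with covering radius at most $\Delta$ supports a distribution $\mu$ in $145\Delta^2B^d$ with*

$$\inf_{K\in\mathcal S^d}\operatorname{Risk}(\hat x_{K,q};\mu)\ge c\,q^2\Delta^{-2(1-q)}.$$

By Example 1, the exponent in (a) is optimal.

**Remark 2 (Adaptive weights).** By concavity of $t\mapsto t^q$, a nonzero $\hat x=\hat x_{K,q}(y)$ also minimizes $\frac12|x-y|^2+\lambda(y)\|x\|_K$ with $\lambda(y)=q\|\hat x\|_K^{q-1}$. So Theorem 3 would be false if the weight could depend on the observation. It does allow the weight to depend on the distribution and the noise level, as in [1, 2].

## 5 Discussion

Positive homogeneity constrains only one dimension, but with a fixed weight it can cost almost the entire benefit of regularization. On separated signals, the cost is removed by keeping the same family of star bodies and raising the gauge to any power below one.

**Limitations and future work.** The hard distributions spread their mass over many scales, and the required $R$, although dimension-free, is very large. They do not contradict the MNIST experiments of [1]. Our results concern global minimizers of (1), and do not address local minimizers found by gradient descent. The star bodies in Theorems 4 and 5 are built from the signal set. We do not know whether a critic-based loss can learn them, or whether the rates in Theorem 4 persist when $\Delta$ stays bounded.

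## References

1. O. Leong, E. O'Reilly, Y. S. Soh. The star geometry of critic-based regularizer learning. arXiv:2408.16852, 2024.
2. S. Lunz, O. Öktem, C.-B. Schönlieb. Adversarial regularizers in inverse problems. *NeurIPS*, 2018.
3. O. Leong, E. O'Reilly, Y. S. Soh, V. Chandrasekaran. Optimal regularization for a data source. arXiv:2212.13597, 2022.
4. O. Leong, E. O'Reilly, Y. S. Soh. Optimal regularization under uncertainty: distributional robustness and convexity constraints. arXiv:2510.03464, 2025.
5. N. Metya, O. Leong, Y. S. Soh. Gradient flows over convex bodies for learning optimal regularizers. arXiv:2611.16142, 2026.
6. C. Newman, O. Leong. The geometry of anisotropic dilation for optimal regularization. arXiv:2610.09310, 2026.
7. R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.* 59, 2011.
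8. M. Celentano, A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. arXiv:1903.10603, 2019.
9. B. Tan, A. Yang, C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.
10. Y. Zhang, M. J. Wainwright, M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. arXiv:1503.03188, 2015.
11. K. Liu. Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926, 2026.
12. U. Lang, C. Plaut. Bilipschitz embeddings of metric spaces into space forms. *Geom. Dedicata* 87, 2001.
13. G. H. Hardy, E. M. Wright. *An Introduction to the Theory of Numbers*, Chapter III. Oxford University Press.
14. E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.
15. C. A. Rogers. A note on coverings and packings. *J. London Math. Soc.* 25, 1950.

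## A Proofs

### A.1 Preliminaries

For a random vector $U$, write $\|U\|_2=(\mathbb E|U|^2)^{1/2}$. We have $\mathbb E|Z|^2=1$ and $\mathbb E|Z|^4\le3$. Also $\mathbb E(|Z|-1)^2\le\operatorname{Var}|Z|^2=2/d$. For $x$ in a $\Delta$-separated set $S$,

$$\operatorname{dist}(x+Z,S)\ge\min\{|Z|,2-|Z|\}=1-\big||Z|-1\big|,$$

which gives the lower bound in (2). The coupling $(X,X+Z)$ gives the upper bound.

Let $g\ge0$ be continuous and positively homogeneous of degree $q$, and let $\hat x$ minimize $\frac12|x-y|^2+g(x)$. Then $\hat x$ is a subgradient at $y$ of the finite convex function $\max_x\{\langle x,y\rangle-\frac12|x|^2-g(x)\}$. Hence it is unique for almost every $y$. Differentiating the objective along the ray through $\hat x$ gives

$$q\,g(\hat x)=\langle\hat x,y-\hat x\rangle,\qquad\text{and so}\qquad|\hat x|\le|y|.\tag{3}$$

For a gauge $f$, let $e_t(y)=\min_x\{f(x)+|x-y|^2/(2t)\}$ and $e_0=f$. For $\lambda>0$ and $0\le s<t$,

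$$e_{\lambda t}(\lambda y)=\lambda e_t(y),\qquad e_t(y)\le e_s(y')+\frac{|y-y'|^2}{2(t-s)}.\tag{4}$$

The inequality follows from $|u+v|^2/t\le|u|^2/s+|v|^2/(t-s)$ when $s>0$, and from the choice $x=y'$ when $s=0$.

**Lemma 1** (Rogers [15]). *There is a $\Delta$-separated lattice in $\mathbb R^d$ with covering radius at most $3\Delta/2$.*

*Proof.* Start with $\mathcal L=\Delta\mathbb Z^d$. While some $v\in\mathcal L$ has $\operatorname{dist}(v/3,\mathcal L)\ge\Delta$, replace $\mathcal L$ by the lattice $\mathcal L\cup(\mathcal L\pm v/3)$. This preserves separation and triples the density, so the process stops. The final covering radius $r$ satisfies $r\le r/3+\Delta$. ∎

**Lemma 2.** *Let $S\subseteq RB^d$ be $\Delta$-separated, let $x\in S$, and put*

$$S_x=\{x'\in S:\operatorname{dist}(x',\mathbb Rx)\le\Delta/4\}.$$

*Then $S_x$ has at most $3R$ points. If $a,b\ge1$ and $ab\le\Delta/4$, then $S_x$ contains every $x'\in S$ with $|x'|\le a\max\{|x|,1\}$ and $\operatorname{dist}(x,\mathbb Rx')\le b$.*

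*Proof.* The projections of distinct points of $S_x$ onto $\mathbb Rx$ are at least $\Delta/2$ apart. So there are at most $1+4R/\Delta\le3R$ points. If $|x|\le1$ or $x'=0$, then $|x'|\le\Delta/4$. Otherwise $\operatorname{dist}(x',\mathbb Rx)=\frac{|x'|}{|x|}\operatorname{dist}(x,\mathbb Rx')\le ab$. ∎

### A.2 Proofs for Section 2

**Proof of Theorem 1.** Let $H=\lceil\Delta\rceil$ and $\Gamma=\mathcal L/H$, so that $\Gamma$ has covering radius at most $1$. Put $s_j=N+1-j$.

*Step 1: a closed walk.* Let $Z_1,\dots,Z_N$ be independent copies of $Z$, and set

$$\bar Z_i=Z_i\mathbf 1_{\{|Z_i|\le N\}},\qquad V_j=(s_j-1)^2\sum_{i\le j}\frac{\bar Z_i}{s_i}\quad(0\le j\le N).$$

Then $V_0=V_N=0$, $\ |V_j|\le N^3$, and

$$V_j-V_{j-1}=s_j\bar Z_j-(2s_j-1)\sum_{i\le j}\frac{\bar Z_i}{s_i}.$$

The $\bar Z_i$ are independent and centered, so the last term has second moment at most $4s_j^2\sum_{m\ge s_j}m^{-2}\le8s_j$. Also $s_j^2\,\mathbb E|Z_j-\bar Z_j|^2\le\mathbb E|Z|^4\le3$.

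Let $v_j$ be a nearest point of $\Gamma$ to $V_j$, and let $\zeta_j=v_j-v_{j-1}$. Then $v_0=v_N=0$, $\ |v_j|\le u:=2N^3$, and

$$\|\zeta_j-s_jZ_j\|_2\le\sqrt{8s_j}+\sqrt3+2\le7\sqrt{s_j}.\tag{5}$$

*Step 2: subdivision.* Let $Q=(3HN^2)^2$. The reduced fractions with denominator at most $Q$ divide $[0,1]$ into intervals $[a/m,a'/n]$. Each has length $1/(mn)$ and satisfies $m+n>Q$ [13].

For $j=1,\dots,N$, draw such an interval $[a_j/m_j,a_j'/n_j]$ with probability equal to its length, independently of everything else. For $m\le Q/2$, at most $m$ intervals have $m_j=m$, and each has length at most $2/(mQ)$. Therefore

$$\mathbb E\frac1{m_j}\le\mathbb P(m_j\le\sqrt Q)+\frac1{\sqrt Q}\le\frac3{\sqrt Q}=\frac1{HN^2}.\tag{6}$$

Fix $P_0\in\Gamma$ with $4u\le|P_0|\le4u+2$, and define

$$P_j=m_jn_j\Big(P_{j-1}+\frac{a_j}{m_j}v_{j-1}\Big),\qquad b_j=P_j+v_{j-1}=m_jn_j\Big(P_{j-1}+\frac{a_j'}{n_j}v_{j-1}\Big).$$

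Then $P_j\in\Gamma$ and $b_j\in m_j\Gamma$. Since $2\le m_jn_j\le Q^2$, induction gives $4u\le|P_j|\le5u(2Q^2)^j$.

Let $f$ be positively homogeneous. When we average over the $j$th interval alone, its probability $1/(m_jn_j)$ cancels the dilation factor, and the sum over intervals telescopes. This gives

$$\mathbb E[f(b_j)-f(P_j)]=\mathbb E[f(P_{j-1}+v_{j-1})-f(P_{j-1})].$$

Put $E_j=\mathbb E[f(P_j+v_j)-f(P_j)]$. Since $P_j+v_j=b_j+\zeta_j$, we get $E_j-E_{j-1}=\mathbb E[f(b_j+\zeta_j)-f(b_j)]$. As $E_0=E_N=0$,

$$\sum_{j=1}^N\mathbb E[f(b_j+\zeta_j)-f(b_j)]=0.\tag{7}$$

*Step 3: rescaling.* Define $t_j$ by

$$\frac1{t_j}=\frac H{m_j}\Big\lceil\frac{m_j}{Hs_j}\Big\rceil .$$

Then $b_j/t_j\in H\Gamma=\mathcal L$ and $0\le1/t_j-1/s_j\le H/m_j$. By (6), $\mathbb E[1/t_j]\le1/s_j+N^{-2}$. Jensen's inequality gives $\mathbb Et_j\ge s_j/2$, so $W:=\sum_j\mathbb Et_j\ge N^2/4$.

Let $(\Omega,\mathbb P)$ be the underlying probability space. Give $\{1,\dots,N\}\times\Omega$ the probability measure $W^{-1}t_j(\omega)\,\mathbb P(d\omega)$, and on this space set

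$$(X,\xi,Z)=(b_j/t_j,\ \zeta_j/t_j,\ Z_j).$$

Property 3 follows from (7) and homogeneity. Property 1 follows from the bounds on $P_j$ and $v_j$, together with $1/N\le1/t_j\le1+H$. Each $v_j$ and each interval has finitely many possible values, hence so does $(X,\xi)$.

Under $\mathbb P$, the vector $Z_j$ is independent of $(b_j,t_j)$. So $Z$ remains Gaussian and independent of $X$ after the reweighting. Finally, $t_j$ is independent of $(\zeta_j,Z_j)$, and $(s_j-t_j)^2/t_j\le s_j^2(1/t_j-1/s_j)$. By (5),

$$\mathbb E\frac{|\zeta_j-t_jZ_j|^2}{t_j}\le2\,\mathbb E\frac{49s_j+(s_j-t_j)^2}{t_j}\le2(98+1).$$

Thus $\mathbb E|\xi-Z|^2\le198N/W\le800/N$. ∎

We prove the denoising bound for approximate minimizers, which will also cover exponents close to $1$. For a gauge $f$ and a map $D$, put

$$\operatorname{gap}(y)=f(D(y))+\tfrac12|D(y)-y|^2-e_1(y)\ge0.$$

**Proposition 1.** *For every $N\ge2$ there are $\rho_0=\rho_0(\Delta,N)\le(\Delta N)^{CN}$ and a distribution $\mu_0$ on $\mathcal L\cap\rho_0B^d$ with the following property. For every gauge $f$ and every measurable $D$ with $|D(y)|\le|y|$,*

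$$\operatorname{Risk}(D;\mu_0)+\rho_0\,\mathbb E\operatorname{gap}(Y)\ge1-\frac{1603}N,$$

*where $Y$ is a noisy sample from $\mu_0$.*

*Proof.* Apply Theorem 1 to the lattice $N\mathcal L$, whose covering radius is at most $N\Delta$. We obtain $X,\xi,Z$ and $\rho\ge N$. Set

$$k_1=\lceil4\rho N\rceil,\qquad\tau=\frac N{k_1}\le\frac1{4\rho},\qquad M=\sum_{k=N}^{k_1-1}\frac N{k^2}\le\frac N{N-1},\qquad\rho_0=2k_1\rho .$$

Let $\mu_0$ be the law of $kX/N\in\mathcal L$, where $k\in\{N,\dots,k_1-1\}$ is drawn independently with probabilities $N/(Mk^2)$. Define

$$\Phi(x,t)=\mathbb Ee_t(x+tZ)-t/2 .$$

We bound $\mathbb E[\Phi(X,\tau)-\Phi(X,1)]$ from both sides.

Fix $x$ and $0<t'<t$, and let $w=D(x/t+Z)-x/t$. By homogeneity and the definition of $e_{t'}$,

$$e_t(x+tZ)+t\operatorname{gap}(x/t+Z)=f(x+tw)+\frac t2|w-Z|^2,$$

$$e_{t'}(x+t'Z)\le f(x+tw)+\frac{|tw-t'Z|^2}{2t'} .$$

Both right-hand sides contain $f(x+tw)-t\langle w,Z\rangle$. Subtracting and taking expectations gives

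$$\Phi(x,t')-\Phi(x,t)\le\frac12\Big(\frac{t^2}{t'}-t\Big)\mathbb E|w|^2+t\,\mathbb E\operatorname{gap}(x/t+Z).$$

Take $t=N/k$ and $t'=N/(k+1)$, so that $t^2/t'-t=N/k^2$. Sum over $k$ and average over $x=X$. Since $2k\le\rho_0$,

$$\mathbb E[\Phi(X,\tau)-\Phi(X,1)]\le\frac M2\big(\operatorname{Risk}(D;\mu_0)+\rho_0\,\mathbb E\operatorname{gap}(Y)\big).\tag{8}$$

For the other direction, let $G(x)=e_{|x|/(2\rho)}(x)$, which is positively homogeneous by (4). We have $|X+\xi|/(2\rho)\le\frac12$ and $|X|/(2\rho)\ge2\tau$. The inequality in (4) therefore gives

$$e_1(X+Z)\le G(X+\xi)+|\xi-Z|^2,\qquad G(X)\le e_\tau(X+\tau Z)+\frac\tau2|Z|^2 .$$

Take expectations, using $\mathbb EG(X+\xi)=\mathbb EG(X)$ and the independence of $X$ and $Z$:

$$\mathbb E\Phi(X,1)+\frac12\le\mathbb E\Phi(X,\tau)+\tau+\frac{800}N .$$

The left side of (8) is thus at least $\frac12-\frac{801}N$. The claim follows from $M\le N/(N-1)$. ∎

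**Proof of Theorems 2 and 3(a).** Choose $C_0\ge2$ so that the radii in Theorem 1 and Proposition 1 are at most $(\Delta N)^{C_0N}$. Put $N=\lfloor1/(C_0\varepsilon(\Delta,R))\rfloor$. If $N<2$, both claims hold trivially for the point mass at $0$ once $C$ is large. Otherwise $N\le\log R$, so $(\Delta N)^{C_0N}\le R$. Also $1/N\le2C_0\varepsilon(\Delta,R)$.

For Theorem 2, let $\mu$ be the law of $X$ in Theorem 1. For a $1$-Lipschitz gauge,

$$-F(K;\mu)=\mathbb E\big[\|X+Z\|_K-\|X+\xi\|_K\big]\le\sqrt{800/N}.$$

For Theorem 3(a), apply Proposition 1 to $f=\|\cdot\|_K$ and $D=\hat x_{K,1}$. The gap vanishes, and $|D(y)|\le|y|$ by (3). ∎

The next lemma is used for both $q>1$ and $q<1$.

**Lemma 3.** *Let $X\sim\mu_0$ satisfy $|X|\le\rho_0$, let $Y=X+Z$, and let $A\ge\Delta$. There is a distribution $\mu_A$ on $\mathcal L$, supported within radius $A(\rho_0+A)+\Delta$, such that for all $K$ and $q>0$,*

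$$\mathbb E|\hat x_{K,q}(Y)-Y|^2\le\frac{2(\rho_0+3)\,a}{qA^{q-1}}+\frac{(2\Delta+a)^2}{A^2},\qquad a:=\operatorname{Risk}(\hat x_{K,q};\mu_A)^{1/2}.\tag{9}$$

*Proof.* Let $X'$ be a nearest point of $\mathcal L$ to $A(X+Z\mathbf 1_{\{|Z|\le A\}})$, and let $\mu_A$ be its law. Then

$$\|X'/A-Y\|_2\le\frac{\Delta+\sqrt3}A\le\frac{2\Delta}A,\qquad\|X'\|_2+1\le A(\rho_0+3).$$

Let $Z'$ be fresh noise, write $\hat x_{K,q}(X'+Z')=X'+w$, and put $g=\|\cdot\|_K^q$. By (3),

$$q\,\mathbb Eg(X'+w)=\mathbb E\langle X'+w,Z'-w\rangle\le(\|X'\|_2+1)\,a .$$

Using $(X'+w)/A$ as a competitor in (1) at $y=Y$ gives

$$|\hat x_{K,q}(Y)-Y|^2\le2A^{-q}g(X'+w)+|(X'+w)/A-Y|^2 .$$

Taking expectations proves (9). ∎

**Proof of Theorem 3(b).** Let $\eta=\delta/3$, and take $\mu_0,\rho_0$ from Proposition 1 with $N=\lceil1603/\eta\rceil$. Put $\theta_0=\eta/(2(\rho_0+2)^4)$. Choose $A\ge\Delta$ so large that the right side of (9) is at most $\eta^2$ whenever $q\ge1+\theta_0$ and $a\le\eta^{-1/2}$. Let

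$$\mu=(1-\eta)\mu_0+\eta\mu_A .$$

Its support lies within a radius that depends only on $\Delta$ and $\delta$. Fix $K$ and $q=1+\theta$, and write $D=\hat x_{K,q}$ and $g=\|\cdot\|_K^q$.

*Case $\theta\ge\theta_0$.* If $a>\eta^{-1/2}$, then $\operatorname{Risk}(D;\mu)\ge1$. Otherwise (9) and the triangle inequality give $\operatorname{Risk}(D;\mu_0)\ge(1-\eta)^2$, so $\operatorname{Risk}(D;\mu)\ge1-3\eta$.

*Case $0\le\theta<\theta_0$.* Consider the gauge $f(x)=|x|^{-\theta}g(x)$. Let $\hat x=D(y)$, and let $x'$ attain $e_1(y)$ for this gauge. Minimality of $\hat x$ gives

$$\operatorname{gap}(y)\le[f(\hat x)-g(\hat x)]+[g(x')-f(x')].$$

By (3), $g(\hat x)\le|\hat x||y|$. So the first bracket is at most $|y|(|\hat x|^{1-\theta}-|\hat x|)_+\le\theta|y|$. Also by (3), $f(x')\le|y|^2$ and $|x'|\le|y|$. So the second bracket equals $f(x')(|x'|^\theta-1)\le\theta|y|^3$. Hence

$$\rho_0\,\mathbb E\operatorname{gap}(Y)\le2\theta_0(\rho_0+2)^4=\eta .$$

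Proposition 1 gives $\operatorname{Risk}(D;\mu_0)\ge1-2\eta$, and again $\operatorname{Risk}(D;\mu)\ge1-3\eta$. ∎

### A.3 Proofs for Section 3

**Proof of Theorem 4.** Let $T=\Delta^{1/5}$ and $N=\lceil N_0\log R/\log\Delta\rceil\ge N_0$, where $N_0\ge5$ is a sufficiently large absolute constant. Choose the constant in the theorem so large that $N\le\log R$ and $T\ge15000$. Then $T\ge N^2$, $\ T^N\ge R$ and $R\ge N^{10}$.

*Step 1: construction.* For $0\le j\le N$, put $L_j=1+3j/N$ and $A_j=S\cap40T^{j+1}B^d$. Starting from $f_{-1}=0$, let $f_j(y)$ be the minimum of $f_{j-1}(y)+|y|/T^j$ and of all the quantities

$$f_{j-1}(z)+L_j|y-z|+\frac1N\Big(\max_{x'\in I}\operatorname{dist}(y,\mathbb Rx')-\frac{|y|}{T^{j-1}}\Big)_+ ,\tag{10}$$

where $\emptyset\ne I\subseteq A_j$ and $z\in\operatorname{span}I$. The last term vanishes for $j=0$ and is $(2/N)$-Lipschitz otherwise. By induction, $f_j$ is positively homogeneous and $(L_j+2/N)$-Lipschitz. In particular, $f_{j-1}$ is $(L_j-1/N)$-Lipschitz. Hence the minimum is attained, and

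$$f_{j-1}\le f_j\le f_{j-1}+|\cdot|/T^j .$$

The function $f=f_N+|\cdot|/N$ is a $5$-Lipschitz gauge.

*Step 2: slope near a signal.* Fix $x\in S$, and write $y_\perp$ for the component of $y$ orthogonal to $\operatorname{span}S_x$. We claim that, for $|y-x|\le4$ and $0\le s\le1$,

$$f(y)-f(y-sy_\perp)\ge\frac{s|y_\perp|^2}{8\sqrt N}-\frac{16s}N-\frac{88}{N^2}.\tag{11}$$

We may assume $y_\perp\ne0$, and we have $|y_\perp|\le4$. Let $j\ge0$ be minimal with $x\in A_j$. Then $j\le N-1$ and $|y|\le44T^{j+1}$. If $j\ge1$, then also $|y|\ge36T^j$. For $i\in\{j,j+1\}$, it follows that

$$\operatorname{dist}(y,\mathbb Rx)\le\min\{4,|y|\}\le|y|/T^{i-1}.$$

So at these two levels, adding $x$ to $I$ does not change the last term of (10).

The value $f_j(y)$ is attained by a quantity of the form (10). For $j\ge1$, the choice $I=\{x\}$, $z=x$ gives at most $f_{j-1}(y)+32<f_{j-1}(y)+|y|/T^j$. For $j=0$, the choice $I=\{x\}$, $z=0$ gives $|y|$.

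Now let $i\in\{j,j+1\}$, and suppose $f_i(y)$ is attained by a pair $(I,z)$. We may assume $x\in I$. The first two terms of (10) sum to at least $f_{i-1}(y)$, so the third is at most $|y|/T^i$. Every $x'\in I$ therefore satisfies

$$\operatorname{dist}(x,\mathbb Rx')\le4+44T^2+44NT\le92T^2,\qquad|x'|\le40T^2\max\{|x|,1\}.$$

Since $3680T^4\le\Delta/4$, Lemma 2 gives $I\subseteq S_x$.

Let $U=\operatorname{span}I$. Minimality of $z$ in $U$ implies that the projection of $L_i(y-z)/|y-z|$ onto $U$ has norm at most $L_i-1/N$. Its component orthogonal to $U$ then has norm at least $N^{-1/2}$. As $\operatorname{dist}(y,U)\le4$, this gives $L_i/|y-z|\ge1/(4\sqrt N)$. Because $z\in\operatorname{span}S_x$, we also have $|y-sy_\perp-z|^2\le|y-z|^2-s|y_\perp|^2$. Consequently,

$$L_i|y-sy_\perp-z|\le L_i|y-z|-\frac{s|y_\perp|^2}{8\sqrt N}.$$

Using the same pair $(I,z)$ at $y-sy_\perp$ yields

$$f_i(y)-f_i(y-sy_\perp)\ge\frac{s|y_\perp|^2}{8\sqrt N}-\frac{8s}N .$$

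This holds for $i=j$. It also holds for $i=j+1$ unless $f_{j+1}(y)=f_j(y)+|y|/T^{j+1}$. In that case the bound for $f_j$ passes to $f_{j+1}$ with a further loss of at most $4s/N$. At both $y$ and $y-sy_\perp$ we have $0\le f_N-f_{j+1}\le88/T\le88/N^2$. The term $|\cdot|/N$ costs at most $4s/N$. This proves (11).

Put $\alpha=1/(40\sqrt N)$. For $N_0$ large, (11) implies

$$f(y)-f(y-sy_\perp)\ge\alpha s\quad\text{if }|y-x|\le4,\ \ |y_\perp|\ge\tfrac12,\ \ N^{-5/4}\le s\le1.\tag{12}$$

*Step 3: the two bounds.* Let $\mathcal E$ be the event that $0.9\le|Z|\le2$ and $|Z-Z_\perp|\le1/N$. Since $\dim\operatorname{span}S_x\le3R$ and $d\ge R^2$, Markov's inequality gives

$$\mathbb P(\mathcal E^c)\le\frac{200+3RN^2}d\le N^{-4},\qquad\text{so}\qquad\mathbb E\big[|Z|\mathbf 1_{\mathcal E^c}\big]\le N^{-2}.$$

On $\mathcal E$, apply (12) with $y=x+Z$ and $s=1$ to get $f(x+Z)-f(x)\ge\alpha-5/N$. Off $\mathcal E$, this difference is at least $-5|Z|$. Thus $\mathbb Ef(x+Z)-f(x)\ge\alpha/2$ for every $x\in S$. The first claim follows with $\|\cdot\|_K=f/5$.

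For the second claim, let $\|\cdot\|_{K'}=\beta f$ with $\beta=\alpha/50$. Write $y=\hat x_{K',1}(x+Z)=x+Z-h$. The regularizer is $5\beta$-Lipschitz, so $|h|\le5\beta$. On $\mathcal E$, the point $y$ meets the conditions of (12), with $y_\perp=Z_\perp-h_\perp$. Take $s=\alpha\beta/32$, which is at least $N^{-5/4}$ for $N_0$ large. Comparing $y$ with $y-sy_\perp$ in (1) gives

$$\alpha\beta s\le s\langle h,y_\perp\rangle+\tfrac12s^2|y_\perp|^2\le s\langle h,Z_\perp\rangle+8s^2 .$$

Hence $\langle h,Z\rangle\ge\frac34\alpha\beta-5\beta/N$ on $\mathcal E$, while $\langle h,Z\rangle\ge-5\beta|Z|$ always. So $\mathbb E\langle h,Z\rangle\ge\alpha\beta/2$, and

$$\mathbb E|y-x|^2=1-2\,\mathbb E\langle h,Z\rangle+\mathbb E|h|^2\le1-\alpha\beta+25\beta^2=1-\frac{\alpha^2}{100}.$$

Since $N\le2N_0\log R/\log\Delta$, the proof is complete. ∎

### A.4 Proofs for Section 4

**Proof of Theorem 5(a).** Put $\ell=\Delta/900$. For $i\ge0$, let $C_i$ be the union of $\{0\}$ and the lines $\mathbb Rx'$ with $x'\in S$ and $|x'|\le\ell2^i$. For unit vectors $u$, define

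$$p_i(u)=28\min\{2^{-iq},\ 2^{i(1-q)}\operatorname{dist}(u,C_i)\}.$$

Define $K$ by

$$\|y\|_K^q=|y|^q\Big(\frac1{dR}+\sum_{i\ge0}p_i(y/|y|)\Big).$$

The series converges uniformly, so $K$ is a star body.

*Step 1: coarse scales.* Fix $x\in S$. Call $i$ *coarse* if $\ell2^i<|x|$, and *fine* otherwise. The fine terms vanish at $x$. Let $p$ be the sum of the coarse $p_i$, and put $P(y)=|y|^qp(y/|y|)$. We claim that

$$P(x)-P(y)\le\kappa|x-y|\quad\text{for all }y,\qquad\kappa:=\frac{112\,\ell^{q-1}}{q(1-q)}.\tag{13}$$

We may assume $|x|>\ell$, since otherwise $P=0$. Summing geometric series with $1-2^{-t}\ge t/2$ for $t\in[0,1]$ gives

$$0\le p\le\frac{56}q,\qquad\operatorname{Lip}(p)\le\frac{56\,(|x|/\ell)^{1-q}}{1-q}.$$

For $y\ne0$, put $u=x/|x|$ and $u'=y/|y|$. Then

$$P(x)-P(y)=|x|^q\big(p(u)-p(u')\big)+(|x|^q-|y|^q)\,p(u').$$

Now (13) follows from $|u-u'|\le2|x-y|/|x|$ and $|x|^q-|y|^q\le|x|^{q-1}|x-y|$. It extends to $y=0$ by continuity.

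Write $\hat x=\hat x_{K,q}(x+Z)=x+w$, and let $J\ge0$ be the contribution of the fine terms to $\|\hat x\|_K^q$. Comparing $\hat x$ with $x$ in (1) gives

$$\tfrac12|w|^2+J\le\langle w,Z\rangle+\kappa|w|+1/d.\tag{14}$$

In particular,

$$|w|\le2|Z|+2\kappa+\sqrt{2/d}.\tag{15}$$

If $\kappa>\frac12$, this already gives $\mathbb E|w|^2\le C\kappa^2$. So assume $\kappa\le\frac12$, which forces $\ell\ge8$.

*Step 2: fine scales.* Suppose $|Z|\le2$, so that $|w|\le7$. Let $i\ge0$ be minimal with $2^i\ge|\hat x|$. Then $|x|\le8\cdot2^i$, so $i$ is fine and $x\in C_i$. Also $2^i\le16\max\{|x|,1\}$.

Let $z$ be a nearest point of $C_i$ to $\hat x$, and put $r=|\hat x-z|\le\min\{|w|,|\hat x|\}$. We claim $J\ge2r$. This is trivial if $\hat x=0$. Otherwise, with $t=|\hat x|/2^i\le1$,

$$J\ge28\min\{t^q,\ t^{q-1}r\}.$$

If $i=0$, the minimum is at least $r$. If $i\ge1$, then $t>\frac12$, and the minimum is at least $\min\{\frac12,r\}\ge r/14$. The claim follows.

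We have $|z-x|\le2|w|\le14$. Lemma 2 with $a=16\ell$ and $b=14$ shows that $z\in\mathbb Rx'$ for some $x'\in S_x$. Let $\omega$ be the largest norm of the projection of $Z$ onto $\operatorname{span}\{x,x'\}$, over all $x'\in S_x$. Then

$$\langle w,Z\rangle=\langle\hat x-z,Z\rangle+\langle z-x,Z\rangle\le2r+2\omega|w| .$$

Substituting into (14) gives $|w|\le4\omega+2\kappa+\sqrt{2/d}$ whenever $|Z|\le2$. If $|Z|>2$, then (15) gives $|w|\le7(|Z|-1)$.

A chi-squared variable with at most two degrees of freedom satisfies $\mathbb Ee^{\chi^2/4}\le2$. Since $S_x$ has at most $3R$ points, Jensen's inequality gives $\mathbb E\omega^2\le4\log(6R)/d$. Therefore $\mathbb E|w|^2\le C\kappa^2+C(\log R)/d$ for every $x\in S$, as required. ∎

**Proof of Theorem 5(b).** Apply Lemma 3 with $\mu_0$ the point mass at $0$, $\rho_0=0$ and $A=12\Delta$. Let $\mu=\frac12(\mu_0+\mu_A)$, which is supported in $145\Delta^2B^d$.

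Fix $K$. We may assume $\operatorname{Risk}(\hat x_{K,q};\mu)\le\frac18$. Then $a\le\frac12$ and $\operatorname{Risk}(\hat x_{K,q};\mu_0)\le\frac14$. By the triangle inequality, the left side of (9) is at least $\frac14$. Thus

$$\frac14\le\frac{6aA^{1-q}}q+\frac1{16},$$

so $a\ge q\Delta^{q-1}/384$. The claim follows from $\operatorname{Risk}(\hat x_{K,q};\mu)\ge a^2/2$. ∎
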